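\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.25in]{geometry}

\def\bx{\vec x}
\def\by{\vec y}
\def\bp{\vec p}
\def\bq{\vec q}
\def\bh{\vec h}
\def\bg{\vec g}
\def\ba{\vec a}
\def\bc{\vec c}
\def\bpi{\boldsymbol{\pi}}
\def\one{\mathbf 1}
\def\MI{\mathrm{I}}

\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{corollary}{section}

\title{Simple Valuations and Short Cycles for Clock Auctions
with a Fixed Number of Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Boodaghians and Vetta proved that the best additive rationality guarantee of a
virtual valuation function is given by a minimum mean cycle in the bidding
graph. Both the valuation and the cycle may grow with the number of rounds.
We determine what is lost when their sizes are capped, for a fixed number $n$ of
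divisible or multi-unit goods whose prices move by a total of $P$.
First, a monotone, concave, individually rational valuation with $k$ linear
pieces comes within $O(P\,k^{-2^n/(2^n-1)})$ of the optimal guarantee.
This is tight up to a factor depending only on $n$, even for ascending prices.
Second, if prices ascend and $n\ge2$, the cycles with at most $k+1$ arcs
determine the optimal guarantee to within $P\,k^{-2n/(2n-1)+o(1)}$, and this
exponent is also optimal. Thus, in such auctions, bidding rules that test only
short cycles beat the previous $O(P/k)$ guarantee by a power of $k$.
\end{abstract}

\section{Introduction}

A bidder with quasilinear utility is rational if each of her bids maximises
value minus price for a single valuation function. Revealed preference theory
asks when observed bids can be explained in this way. For consumers with
budgets, Afriat~\cite{Afr67} answered the corresponding question by a condition
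on cycles of observations, and built a concave utility function with one linear
piece per observation. In the quasilinear case the condition is Rockafellar's
cyclic monotonicity~\cite{Roc66}; see Rochet~\cite{Roc87} and Brown and
Calsamiglia~\cite{BC07}.

Boodaghians and Vetta~\cite{BV15} turned this test into a min--max theorem.
The smallest additive error with which a valuation can explain the bids equals
$-\mu$, where $\mu$ is the minimum mean length of a cycle in the bidding graph.
Moreover, among the individually rational valuations with this error there is a
minimum one. Allen and Rehbeck~\cite{AR19} study approximate quasilinear
maximisation as a way to measure misspecification.

An auction designer also cares about the size of the two objects in this
theorem. A valuation with few pieces is a usable summary of a bidder, and a test
on short cycles is a usable bidding rule. The activity rule of Ausubel, Cramton
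and Milgrom~\cite{ACM06} tests cycles with two arcs, whereas Harsha et
al.~\cite{HBP10} impose the full generalised axiom of revealed preference
({\sc garp}). In between lies the $k$-th axiom ({\sc karp}) of~\cite{BV15}, which
tests cycles with at most $k+1$ arcs. Boodaghians and Vetta show that it loses
$O(1/k)$ times the largest absolute arc length, and that this is tight for
arbitrary weighted graphs. Conditions on cycles of bounded cardinality have also
been studied in convex analysis; see Galichon and Ghoussoub~\cite{GG12} and the
survey~\cite{DKW23}. A clock auction, however, has a fixed list of goods and
prices that only rise. We know of no earlier bound that exploits these two
features.

\subsection{Our Results}
We strengthen the min--max theorem by bounding the size of the object on each
side, independently of the number of rounds. Let there be $n$ goods, and let $P$
be the total movement in the prices of their full supplies.

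In Section~\ref{sec:val} we construct an individually rational valuation with
$k$ linear pieces and error at most
\[
  -\mu+O\bigl(P\,k^{-2^n/(2^n-1)}\bigr).
\]
This holds for every price path, and it is tight even for ascending prices and
perfectly rational bids. For comparison, discretising the price path gives the
rate $k^{-1}$, and the classical approximation of convex bodies by
polytopes~\cite{BI75,Dud74} gives $k^{-2/n}$. The new rate is better than both
for every $n\ge2$.

In Section~\ref{sec:rules} we show that, for ascending prices and $n\ge2$, some
cycle with at most $k+1$ arcs has mean length at most
\[
  \mu+P\,k^{-2n/(2n-1)}\,2^{O(\sqrt{\log k})}.
\]
The bound that follows from \cite[Theorem~4.2]{BV15} is $\mu+O(P/k)$.
We also construct ascending auctions that satisfy {\sc karp} exactly and have
$-\mu=\Omega(P\,k^{-2n/(2n-1)}/\log^{n+2}k)$. This settles the exponent, though
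not the lower-order factor. The exponents for valuations and for cycles are both
$4/3$ with two goods, and then separate: with three goods they are $8/7$
and~$6/5$.

Throughout, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $n$.
The results are therefore aimed at goods that are divisible or sold in many
units. They give no improvement when $n$ is large compared with $k$. Our lower
bounds use rational bundles, so they apply to multi-unit auctions whose supplies
grow with $k$.

\section{Revealed Preference in Clock Auctions}\label{sec:model}
We begin with the model and the theorem to be strengthened. We then give a way
of building ascending auctions that is used in both lower bounds.

\subsection{Bids, Valuations and the Bidding Graph}
Quantities are measured as fractions of supply, so a bundle is a point of
$[0,1]^n$. A {\em history} is a sequence of pairs $(\bp_t,\bx_t)$, $1\le t\le T$,
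where $\bx_t$ is the bundle demanded at prices $\bp_t\ge0$. Its {\em price
movement} is
\[
  P=\sum_{t<T}\|\bp_{t+1}-\bp_t\|_1 .
\]
The history is {\em ascending} if $\bp_1\le\dots\le\bp_T$ coordinatewise; then
$P=\|\bp_T-\bp_1\|_1$. A valuation $v$ is {\em $\epsilon$-approximate} if
\[
  v(\bx_t)-\bp_t\cdot\bx_t\ \ge\ v(\by)-\bp_t\cdot\by-\epsilon
  \qquad\text{for all rounds $t$ and bundles $\by$.}
\]
It is {\em individually rational} if $v(\bx_t)\ge\bp_t\cdot\bx_t$ for all $t$.

The {\em bidding graph} is the complete directed graph on the rounds, with loops,
and with arc lengths
\[
  \ell_{st}=\bp_s\cdot(\bx_t-\bx_s).
\]
Let $\mu$ be the minimum mean length of a cycle, and let $\mu_k$ be the minimum
over cycles with at most $k+1$ arcs. Loops count as cycles, so
$\mu\le\mu_k\le0$. In~\cite{BV15}, rounds with equal bundles are merged and the
shortest parallel arc is kept. This changes neither $\mu$ nor $\mu_k$: a cycle of
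the merged graph lifts to a cycle of equal length and cardinality, and a cycle
on rounds projects to a closed walk of equal cardinality and no greater length.
We use the main result of~\cite{BV15} in the following form.

\begin{theorem}[{\cite[Theorems 3.2 and 3.3]{BV15}}]\label{thm:BV}
No valuation is $\epsilon$-approximate for $\epsilon<-\mu$. There is a pointwise
minimum function $v^*$ on $\{\bx_1,\dots,\bx_T\}$ among those that are
individually rational and satisfy
\begin{equation}\label{eq:vstar}
  v^*(\bx_s)-\bp_s\cdot\bx_s\ \ge\ v^*(\bx_t)-\bp_s\cdot\bx_t+\mu
  \qquad\text{for all $s,t$.}
\end{equation}
\end{theorem}

\subsection{Building Ascending Histories}
Call a vector {\em lopsided} if the absolute value of one coordinate is at least
twice the sum of the absolute values of the others.

\begin{lemma}\label{lem:build}
Take finitely many pairs $(\bpi_t,\by_t)$ in $\mathbb R^n_{\ge0}\times[-B,B]^n$,
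where $B>0$. Suppose every difference $\bpi_s-\bpi_t$ is lopsided and has
$\ell_1$-norm at most $A$. After reordering the pairs, there is an ascending
history with $P=O(AB)$ and $\ell_{st}=\bpi_s\cdot(\by_s-\by_t)$, in which $\bx_t$
is an affine function of $\by_t$.
\end{lemma}
\begin{proof}
Let $\Phi=\mathrm{Id}+2\,\one\one^\top$. Its inverse is
$\mathrm{Id}-\frac{2}{2n+1}\one\one^\top$, which expands the $\ell_\infty$-norm by
a factor of at most $2$. Set
\[
  \bp_t=4B\,\Phi\bpi_t\ge0,\qquad
  \bx_t=\tfrac12\one-\tfrac1{4B}\Phi^{-1}\by_t\in[0,1]^n .
\]
Since $\Phi$ is symmetric, the arc lengths are as stated. If $\bh$ is lopsided
then $2|\one\cdot\bh|\ge\|\bh\|_\infty$, so $\Phi\bh\ge0$ or $\Phi\bh\le0$. Hence
the prices can be sorted into ascending order, and then $P\le4(2n+1)AB$. \qed
\end{proof}

\section{Virtual Valuation Functions with Few Pieces}\label{sec:val}
A {\em $k$-piece valuation} is a minimum of at most $k$ affine functions with
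non-negative gradients. It is monotone and concave. Afriat's construction gives
valuations of this form with $k=T$. Here is what can be achieved for
general $k$.

\begin{theorem}\label{thm:pieces}
Fix $n\ge1$. For every history and every $k\ge1$ there is an individually
rational, $(-\mu+\delta)$-approximate $k$-piece valuation $v$, where
$\delta=O(P\,k^{-2^n/(2^n-1)})$. Moreover,
$v^*(\bx_t)\le v(\bx_t)\le v^*(\bx_t)-\mu+\delta$ for every $t$.
\end{theorem}

\subsection{Approximation Along the Price Path}
Each piece of $v$ will correspond to a price vector at which we sample the
bidder's indirect utility. The next lemma says that few samples are needed. Its
proof packs local regions in the manner of the Macbeath regions used in polytope
approximation (see~\cite{AFM17}). The packing takes place in Minty's
coordinates~\cite{Min62}, that is, price plus subgradient. We use John's
theorem~\cite{Joh48}: every non-empty compact convex $Z\subseteq\mathbb R^n$
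satisfies $\bc+E\subseteq Z\subseteq\bc+nE$ for a point $\bc$ and a possibly
degenerate ellipsoid $E$ centred at the origin.

\begin{lemma}\label{lem:cover}
Let $u$ be a maximum of finitely many affine functions on $\mathbb R^n$ with
gradients in $[-1,0]^n$. Let $P\le1$ and $0<\eta\le1$. There is a set $N$ of
$O(\eta^{-1+2^{-n}})$ points such that every $\bp_t$ is a convex combination
$\sum_{\bq\in N}\lambda_{\bq}\bq$ with
$\sum_{\bq\in N}\lambda_{\bq}u(\bq)\le u(\bp_t)+\eta$.
\end{lemma}
\begin{proof}
Let $u^*$ be the convex conjugate of $u$, and put
$d(\bp,\by)=u(\bp)+u^*(\by)-\bp\cdot\by$. This is non-negative and convex in
$\by$, and it vanishes exactly when $\by\in\partial u(\bp)$. Define a compact
convex set and a seminorm by
\[
  Z(\bp)=\{\by:d(\bp,\by)\le\eta\}\subseteq[-1,0]^n,\qquad
  \|\bh\|_{\bp}=\max_{\by,\by'\in Z(\bp)}(\by-\by')\cdot\bh .
\]

{\em Step 1: local estimates.}
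Fix $\by_0\in\partial u(\bp)$ and $\lambda\ge1$. If $d(\bp,\by)\le\lambda\eta$,
then $\by_0+(\by-\by_0)/\lambda\in Z(\bp)$ by convexity. Hence
\begin{equation}\label{eq:scale}
  d(\bp,\by),\,d(\bp,\by')\le\lambda\eta
  \quad\Longrightarrow\quad(\by-\by')\cdot\bh\le\lambda\|\bh\|_{\bp}
  \ \text{ for all }\bh .
\end{equation}
Suppose that $\|\bq-\bp\|_{\bp}\le\eta/2$. For $\by\in Z(\bq)$, the subgradient
inequality and \eqref{eq:scale} give
\[
  d(\bp,\by)\le d(\bq,\by)+(\by-\by_0)\cdot(\bq-\bp)
  \le d(\bq,\by)+\tfrac12\max\{\eta,d(\bp,\by)\}.
\]
So $d(\bp,\by)\le2\eta$ on $Z(\bq)$, and $\partial u(\bq)\subseteq Z(\bp)$.
The first of these facts and \eqref{eq:scale} yield
\begin{equation}\label{eq:near1}
  \|\cdot\|_{\bq}\le2\|\cdot\|_{\bp}.
\end{equation}
By the second, any $\by\in\partial u(\bq)$ and $\by'\in Z(\bp)$ satisfy
$u(\bq)-u(\bp)\le\by\cdot(\bq-\bp)\le\by'\cdot(\bq-\bp)+\eta/2$. Thus, for all
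$\by'\in Z(\bp)$,
\begin{equation}\label{eq:near2}
  u(\bq)\le u(\bp)+\by'\cdot(\bq-\bp)+\eta/2
  \qquad\text{and}\qquad d(\bq,\by')\le2\eta .
\end{equation}

{\em Step 2: packing.}
Put $\theta_j=\eta^{2^{-j}}$ for $0\le j\le n$. For an observed price $\bp$, apply
John's theorem to $Z(\bp)$, and let $e_1\le\dots\le e_n$ be the semi-axes of $E$.
The {\em type} of $\bp$ is the largest $j\ge1$ with $e_j<\theta_j$, or $0$ if
there is none. For $\bp$ of type $j$, let $V$ be the span of the first $j$ axis
directions, let $r=\eta/\theta_j\le1$, and define
\[
  W(\bp)=\Bigl\{\frac{\bp+\bh}{r}+\by\ :\
   \bh\in V,\ \|\bh\|_2\le\frac r{4n},\ \by\in\bc+\tfrac12E\Bigr\}.
\]
Every $\bh$ occurring here has $\|\bh\|_{\bp}\le2n\theta_j\|\bh\|_2\le\eta/2$.
The set $W(\bp)$ contains a translate of the product of a ball of radius
$1/(4n)$ in $V$ with $\frac12E\cap V^\perp$. Its volume is therefore
$\Omega(\prod_{l>j}\theta_l)$.

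As $P\le1$, the prices of type $j$ split into $O(1/r)$ groups of diameter at most
$r$. Within a group, all the sets $W(\bp)$ lie in one ball of radius $O(1)$. In
each group choose a maximal family of {\em leaders} whose sets $W(\bp)$ are
pairwise disjoint. The number of leaders of type $j$ is
\[
  O\Bigl(\frac{\theta_j}{\eta}\prod_{l>j}\theta_l^{-1}\Bigr)
  =O\bigl(\eta^{-1+2^{-n}}\bigr).
\]

{\em Step 3: every price is close to a leader.}
Let $\bp'$ be an observed price. By maximality, $W(\bp')$ meets $W(\bp)$ for a
leader $\bp$ of its group. Write a common point as $\bq/r+\by=\bq'/r+\by'$, where
$\bq=\bp+\bh$ and $\bq'=\bp'+\bh'$ as in the definition of $W$. Then
$(\bq-\bq')\cdot(\by-\by')\le0$. For every $\bar\by\in Z(\bp)$, it follows from
\eqref{eq:near2} that
\begin{align}
  0\le d(\bq',\bar\by)+d(\bq,\by')
  &=d(\bq,\bar\by)+d(\bq',\by')+(\bq-\bq')\cdot(\bar\by-\by')\notag\\
  &\le4\eta+(\bq-\bq')\cdot(\bar\by-\by).\label{eq:four}
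\end{align}
Let $E$ be the ellipsoid of $\bp$. The vector $\bar\by-\by$ can be any element of
$\frac12E$. So the linear form given by $\bq-\bq'$ is at most $8\eta$ on $E$, and
$\|\bq-\bq'\|_{\bp}\le16n\eta$. Substituting this into \eqref{eq:four} shows that
$d(\bq',\bar\by)\le20n\eta$ for all $\bar\by\in Z(\bp)$. By \eqref{eq:scale} and
\eqref{eq:near1},
\[
  \|\cdot\|_{\bp}\le20n\|\cdot\|_{\bq'}\le40n\|\cdot\|_{\bp'} .
\]
By symmetry, $\|\cdot\|_{\bp'}\le40n\|\cdot\|_{\bp}$. The triangle inequality
gives $\|\bp-\bp'\|_{\bp}\le\eta/2+16n\eta+20n\eta\le37n\eta$.

{\em Step 4: the sample points.}
For a leader $\bp$, consider the norm $\|\cdot\|_{\bp}+\eta\|\cdot\|_1$. Every
price $\bp'$ assigned to $\bp$ in Step~3 lies in the ball of radius $38n\eta$
about $\bp$. By John's theorem the norm is within a factor $O(1)$ of a Euclidean
one. So this ball is covered by $O(1)$ parallelepipeds of diameter at most
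$\eta/(80n)$. Put their corners into $N$. Then $\bp'$ is a convex combination of
points $\bq\in N$ with $\|\bq-\bp'\|_{\bp'}\le\eta/2$. Averaging the first
inequality of \eqref{eq:near2}, applied at $\bp'$, completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:pieces}]
Define the indirect utility
\[
  u(\bq)=\max_t\ \max_{\bx_t\le\by\le\one}\bigl(v^*(\bx_t)-\bq\cdot\by\bigr).
\]
By \eqref{eq:vstar}, $u(\bp_t)\le v^*(\bx_t)-\bp_t\cdot\bx_t-\mu$. We first find
a set $N$ of at most $k$ points with
\begin{equation}\label{eq:nodes}
  \min_{\bq\in N}\bigl(u(\bq)+\bq\cdot\by\bigr)\le u(\bp_t)+\bp_t\cdot\by+\delta
  \qquad\text{for all $t$ and all bundles $\by$.}
\end{equation}
The set $N=\{\bp_1\}$ achieves $\delta=2P$, which suffices if $P=0$ or $k=O(1)$.
Otherwise, rescale money so that $P=1$, and apply Lemma~\ref{lem:cover} with
$\eta=\delta$ a sufficiently large constant multiple of $k^{-2^n/(2^n-1)}$. A
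minimum is at most an average, so \eqref{eq:nodes} holds.

Split $\bq=\bq^+-\bq^-$ into its positive and negative parts. Then
$u(\bq)=u(\bq^+)+\one\cdot\bq^-$, so
$u(\bq^+)+\bq^+\cdot\by\le u(\bq)+\bq\cdot\by$ for every bundle $\by$. Let
\[
  v(\by)=\min_{\bq\in N}\bigl(u(\bq^+)+\bq^+\cdot\by\bigr).
\]
This is a $k$-piece valuation. The definition of $u$ gives
$v(\bx_t)\ge v^*(\bx_t)$, so $v$ is individually rational. By \eqref{eq:nodes},
\[
  v(\by)-\bp_t\cdot\by\ \le\ u(\bp_t)+\delta\ \le\
  v^*(\bx_t)-\bp_t\cdot\bx_t-\mu+\delta .
\]
Since $v^*(\bx_t)\le v(\bx_t)$, the valuation is $(-\mu+\delta)$-approximate.
Taking $\by=\bx_t$ gives the upper bound on $v(\bx_t)$. \qed
\end{proof}

\subsection{Tightness of the Bound on Pieces}
The exponent $2^n/(2^n-1)$ is attained by a perfectly rational bidder whose bids
fill a very elongated grid.

\begin{theorem}\label{thm:pieces-tight}
Fix $n\ge1$. For every $k\ge1$ there is an ascending history with $\mu=0$ and
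$P>0$ for which every $\epsilon$-approximate $k$-piece valuation has
$\epsilon=\Omega(P\,k^{-2^n/(2^n-1)})$.
\end{theorem}
\begin{proof}
Let $M=\lceil k^{1/(2^n-1)}\rceil$, $M_j=M^{2^{j-1}}$ and $\Lambda_j=12^jM_j$. For
each $\bg\in\prod_{j=1}^n\{0,\dots,3M_j\}$, form the pair with coordinates
$\pi_j=\Lambda_jg_j$ and $y_j=g_j/\Lambda_j$. Suppose $j$ is the last coordinate
in which two grid points differ. Their vectors $\bpi$ differ by at least
$\Lambda_j$ in that coordinate, and by a total of at most
$\sum_{l<j}3\cdot12^lM_l^2\le\Lambda_j/2$ in the others. So Lemma~\ref{lem:build}
applies with $B=1$. It gives an ascending history with
$P=O(M^{2^n})=O(k^{2^n/(2^n-1)})$ and $\ell_{\bg\bg'}=\bg\cdot(\bg-\bg')$. The
length of a cycle is the sum of $\frac12\|\bg-\bg'\|_2^2$ over its arcs, so
$\mu=0$.

Let $v$ be an $\epsilon$-approximate $k$-piece valuation. More than
$\prod_jM_j\ge k$ grid points have all their coordinates divisible by $3$. So the
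same piece attains the minimum at the bundles of two of them, say $\bg$ and
$\bg+3\bh$. Then $v$ is affine along the corresponding segment; let $\sigma$ be
its increase per step $\bh$. At the grid point $\bg+i\bh$, for $i=1,2$, comparison
with the two neighbouring points on the segment gives
$|\sigma+(\bg+i\bh)\cdot\bh|\le\epsilon$. Hence $2\epsilon\ge\|\bh\|_2^2\ge1$. \qed
\end{proof}

\section{Bidding Rules Based on Short Cycles}\label{sec:rules}
We now turn to the other side of the min--max theorem. The relaxed {\sc karp}
rule of~\cite{BV15} with tolerance $\epsilon$ requires $\mu_k\ge-\epsilon$. Its
quality is thus measured by $\mu_k-\mu$.

\begin{theorem}\label{thm:cycles}
Fix $n\ge2$. For every ascending history and every $k\ge2$,
\[
  \mu_k-\mu\ \le\ P\,k^{-2n/(2n-1)}\,2^{O(\sqrt{\log k})}.
\]
\end{theorem}

\subsection{The Guarantee for Relaxed KARP}
If $P=0$ then every cycle has length zero. So rescale money to make $P=1$, and
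suppose that $\eta=\mu_k-\mu>0$. The proof has three parts. We extract a
separated configuration from a minimum mean cycle, we prove an inequality for
arrays of numbers, and we apply it to the information shared by prices and
bundles at different precisions.

\begin{lemma}\label{lem:segments}
There are observed prices $\bq_1,\dots,\bq_k$ and line segments
$Y_1,\dots,Y_k\subseteq[-1,0]^n$ such that
\begin{equation}\label{eq:sep}
  (\bq_i-\bq_j)\cdot(\by-\by')\ge\tfrac\eta2|i-j|
  \qquad\text{for all }\by\in Y_i,\ \by'\in Y_j .
\end{equation}
The geometric mean of the $\ell_\infty$-lengths of the segments is at least
$k\eta/16$.
\end{lemma}
\begin{proof}
By \eqref{eq:vstar}, the reduced lengths
$\hat\ell_{st}=\ell_{st}-\mu+v^*(\bx_s)-v^*(\bx_t)$ are non-negative. They vanish
along a minimum mean cycle, which has more than $k+1$ arcs because $\eta>0$. Let
$t_1,\dots,t_{k+1}$ be consecutive vertices of that cycle. For $1\le i,j\le k$ put
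\[
  \bq_i=\bp_{t_i},\qquad\by_i=-\bx_{t_{i+1}},\qquad D_{ij}=\hat\ell_{t_it_{j+1}} .
\]
Then $D_{ij}\ge0$ and $D_{ii}=0$. For $i>j$, the cycle $t_{j+1},\dots,t_i$ has
$i-j$ arcs and reduced length $D_{ij}$, so $D_{ij}\ge\eta(i-j)$. Expanding the
definitions gives
\begin{equation}\label{eq:D}
  (\bq_i-\bq_j)\cdot(\by_h-\by_l)=(D_{jh}-D_{ih})+(D_{il}-D_{jl}).
\end{equation}
In particular, $(\bq_i-\bq_j)\cdot(\by_i-\by_j)=D_{ij}+D_{ji}\ge\eta|i-j|$, so the
$\bq_i$ are distinct.

The $\bq_i$ are totally ordered. Let $\bq_{i'}$ be the next one above $\bq_i$, or
the next one below if $\bq_i$ is the largest. Then
$\sum_i\|\bq_i-\bq_{i'}\|_1\le2$. Put $S_i=D_{ii'}+D_{i'i}\ge\eta$ and
\[
  Y_i=\{(1-\theta)\by_i+\theta\by_{i'}:0\le\theta\le\eta/(8S_i)\}.
\]
For $i=j$, inequality \eqref{eq:sep} is trivial. For $i\ne j$, let $\by$ and
$\by'$ have parameters $\theta$ and $\theta'$. By \eqref{eq:D} and linearity, the
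left side of \eqref{eq:sep} is at least
\[
  (1-\theta)D_{ji}+(1-\theta')D_{ij}-\theta D_{ii'}-\theta'D_{jj'}
  \ \ge\ \tfrac78\eta|i-j|-\tfrac14\eta\ \ge\ \tfrac\eta2|i-j| .
\]
Finally, $S_i\le\|\bq_i-\bq_{i'}\|_1\|\by_i-\by_{i'}\|_\infty$, so $Y_i$ has length
at least $\eta/(8\|\bq_i-\bq_{i'}\|_1)$. The inequality of arithmetic and
geometric means gives the last claim. \qed
\end{proof}

The exponent in Theorem~\ref{thm:cycles} comes from the following lemma, in which
$x_+=\max\{x,0\}$.

\begin{lemma}\label{lem:array}
Let $z$ and $w$ be integers with $1\le z\le w/3$. Let $\rho(a,b)\ge0$ be supported
on the integer pairs with $1\le b\le a$ and $a+b\le w$. Suppose that, for all
$1\le a,\beta,c\le w$,
\begin{enumerate}
\item[(i)] $\sum_b\rho(a,b)\le1$;
\item[(ii)] $\sum_{a'}\sum_{b\le\beta}\rho(a',b)\le n\beta-(\beta-z)_++O(1)$;
\item[(iii)] $\sum_{a'+b\le c}\rho(a',b)\ge c-z-O(1)$.
\end{enumerate}
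Then $z(w-2nz)\le O(w)$.
\end{lemma}
\begin{proof}
Let $g(a)=w-3z+a$ for $a\le z$, and $g(a)=(w-z-a)_+$ for $a>z$. Then $g\ge0$, and
on the support of $\rho$ we have
\begin{equation}\label{eq:dual}
  g(a)+(2z-b)_+\ \ge\ z+\bigl(w-\max\{a+b,2z\}\bigr).
\end{equation}
Indeed, for $a\le z$ the left side is $w-z+a-b\ge w-z$, and for $a>z$ it is at
least $z+w-a-b$. Multiply \eqref{eq:dual} by $\rho(a,b)$ and sum.

By (i), the first term contributes at most
\[
  \sum_{a\ge1}g(a)=\tfrac12w^2-wz-\tfrac12z^2+O(w).
\]
The second term counts the integers $\beta$ with $b\le\beta<2z$. By (ii), it
contributes at most
\[
  \sum_{\beta=1}^{2z-1}\bigl(n\beta-(\beta-z)_+\bigr)+O(w)
  =\bigl(2n-\tfrac12\bigr)z^2+O(w).
\]
The bracket on the right counts the integers $c$ with $2z\le c<w$ and
$a+b\le c$. By (iii), the right side contributes at least
\[
  z(w-z)+\sum_{c=2z}^{w-1}(c-z)-O(w)\ \ge\ \tfrac12w^2-z^2-O(w).
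\]
Comparing the three estimates gives $2nz^2-wz\ge-O(w)$. \qed
\end{proof}

We now decompose entropy across scales. This is a standard device in fractal
geometry; see, for example, Hochman and Shmerkin~\cite{HS12}. Only the basic rules
for entropy $H$ and mutual information $\MI$ are needed.

\begin{proof}[of Theorem~\ref{thm:cycles}]
By \eqref{eq:sep}, $\eta=O(1/k)$. We may therefore assume that $k$ is large. We
may also assume that $\eta\ge k^{-2}$. Set
\[
  K=2^{\lceil\sqrt{\log_2(1/\eta)}\rceil},\quad
  w=\Bigl\lfloor\log_K\frac1\eta\Bigr\rfloor,\quad
  z=\max\Bigl\{\Bigl\lceil\log_K\frac1{k\eta}\Bigr\rceil,
               \Bigl\lceil\frac w{4n}\Bigr\rceil\Bigr\}.
\]
We claim that
\begin{equation}\label{eq:claim}
  z\ge\frac w{2n}-O(1).
\end{equation}
This is immediate if $z>w/3$, as $n\ge2$. So suppose $z\le w/3$. All entropies
are taken to base $K$. Since $w\le\log_2K$, a random variable with $O(1)$ values
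has entropy $O(1/w)$.

Choose $R$ uniformly from $\{1,\dots,k\}$, and then $\by$ uniformly from $Y_R$. Put
\[
  \tau=\|\bq_R-\bp_1\|_1\in[0,1],\qquad X=\by+\one+\bq_R-\bp_1\in[0,2]^n .
\]
Because prices ascend, any two outcomes satisfy
$|\tau-\tau'|=\|\bq_R-\bq_{R'}\|_1$. So \eqref{eq:sep} gives
\begin{equation}\label{eq:two}
  |\tau-\tau'|\,\|X-X'\|_\infty\ \ge\ (\bq_R-\bq_{R'})\cdot(X-X')
  \ \ge\ \tfrac\eta2|R-R'|+\tfrac1n|\tau-\tau'|^2 .
\end{equation}
For integers $a,b\ge0$, let $A_a=\lfloor K^a\tau/2\rfloor$ and
$B_b=\lfloor K^bX/3\rfloor$, rounding coordinatewise. Both $A_0$ and $B_0$ are
constant, and each term of either sequence determines the preceding ones. For
$1\le a,b\le w$ define
\[
  \rho(a,b)=\MI(A_a;B_b\mid A_{a-1},B_{b-1})\ge0 .
\]
By the chain rule, $\sum_{b\le\beta}\rho(a,b)=\MI(A_a;B_\beta\mid A_{a-1})$. We
check the hypotheses of Lemma~\ref{lem:array}.

{\em Condition (i).} Given $A_{a-1}$, the variable $A_a$ has at most $K$ values.
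So $\sum_b\rho(a,b)\le H(A_a\mid A_{a-1})\le1$.

{\em Condition (ii).} Since $A_w$ is a function of $R$, the sum in (ii) is
\[
  \MI(A_w;B_\beta)\le\MI(R;B_\beta)\le n\beta-H(B_\beta\mid R).
\]
Given $R=i$, each value of $B_\beta$ has probability at most $3K^{-\beta}$ divided
by the length of $Y_i$. By Lemma~\ref{lem:segments},
$H(B_\beta\mid R)\ge\beta+\log_K(k\eta/48)\ge\beta-z-O(1)$. This entropy is also
non-negative, so (ii) follows.

{\em Condition (iii).} Fix $1\le c\le w$ and let $J=\lfloor\eta K^{c-1}R\rfloor$.
As $\eta K^{c-1}\le1$, each value of $J$ comes from at most $2/(\eta K^{c-1})$
values of $R$. Hence $H(J)\ge c-z-O(1)$. By \eqref{eq:two}, two outcomes with the
same $A_a$ and $B_b$ have $\eta|R-R'|\le12K^{-a-b}$. Thus
$H(J\mid A_a,B_b)=O(1/w)$ whenever $a+b=c-1$. Consequently,
\begin{align*}
  H(J)&=H(J\mid A_{c-1})+\sum_{a=1}^{c-1}\MI(A_a;J\mid A_{a-1})\\
  &\le O(1/w)+\sum_{a=1}^{c-1}
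     \Bigl(\MI(A_a;B_{c-a}\mid A_{a-1})+H(J\mid A_{a-1},B_{c-a})\Bigr)\\
  &\le O(1)+\sum_{a+b\le c}\rho(a,b).
\end{align*}

{\em The support.} By \eqref{eq:two}, two outcomes with the same $B_a$ have
$|\tau-\tau'|\le3nK^{-a}$. Therefore
\[
  \sum_{b>a}\rho(a,b)=\MI(A_a;B_w\mid A_{a-1},B_a)\le H(A_a\mid B_a)=O(1/w).
\]
So the entries with $b>a$ sum to $O(1)$. Setting them to zero, together with the
entries with $a+b>w$, preserves (i)--(iii).

Lemma~\ref{lem:array} now gives $z(w-2nz)\le O(w)=O(z)$, which proves
\eqref{eq:claim}. Since $w$ is large, \eqref{eq:claim} shows that $z$ equals the
first term in its defining maximum. Hence $k\eta\le\eta^{1/(2n)}K^{O(1)}$. As
$\eta\ge k^{-2}$, we have $K=2^{O(\sqrt{\log k})}$, and solving for $\eta$
proves the theorem. \qed
\end{proof}

This gives a guarantee for the bidding rule. It also gives one, with a smaller
exponent, when prices are allowed to fall.

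\begin{corollary}\label{cor:rule}
Fix $n\ge2$, and suppose a history satisfies $\mu_k\ge-\epsilon$ for some $k\ge2$.
Then it has an individually rational valuation that is
$\bigl(\epsilon+P\,k^{-\gamma}\,2^{O(\sqrt{\log k})}\bigr)$-approximate, where
$\gamma=\frac{2n}{2n-1}$ if the history is ascending, and
$\gamma=\frac{2n+2}{2n+1}$ in general.
\end{corollary}
\begin{proof}
The ascending case follows from Theorems~\ref{thm:BV} and~\ref{thm:cycles}, on
giving sufficiently low values to the bundles that were never demanded. In
general, let $\tau_t$ be the price movement up to round $t$. The prices
$(\bp_t+\tau_t\one,\ n\tau_t)$ and bundles $(\bx_t,\ 1-\frac1n\one\cdot\bx_t)$ form
an ascending history on $n+1$ goods. It has the same arc lengths and price
movement at most $(2n+1)P$. Apply Theorem~\ref{thm:cycles} to this history, and
Theorem~\ref{thm:BV} to the original one. \qed
\end{proof}

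\subsection{Tightness of the Exponent for KARP}
We do not know the optimal exponent when prices may fall. For ascending prices,
the exponent above is optimal even for the rule with tolerance zero. The example
follows a discrete Peano curve whose blocks are pulled apart, as in Osgood's
construction~\cite{Osg03}. The pair of goods in which the curve moves changes
with the scale.

\begin{theorem}\label{thm:cycles-tight}
Fix $n\ge2$. For every $k\ge2$ there is an ascending history with $P>0$,
$\mu_k=0$ and
\[
  -\mu=\Omega\bigl(P\,k^{-2n/(2n-1)}/\log^{n+2}k\bigr).
\]
\end{theorem}
\begin{proof}
Let $m$ be the least integer with $3^{(2n-1)m}\ge k$, and let $S=(2n-1)m$.

{\em Step 1: a schedule.}
We give each of the stages $\sigma=1,\dots,S$ a direction in $\{1,\dots,n\}$. For
$i=1,\dots,n-1$ in turn, take $2m$ stages with directions $i,i+1,i,i+1,\dots$\,.
End with $m$ stages of direction $n$. Each direction is used at most $2m$ times.
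A stage $\sigma$ of direction $j$ satisfies $\sigma>2(j-2)m$, and at most
$jm-\lceil\sigma/2\rceil$ later stages have direction $j$. To check the latter,
write $\sigma=2(i-1)m+r$ with $1\le r\le2m$. For $i<n$, the number of such stages
is $m-(r+1)/2$ if $r$ is odd (so $j=i$), and $2m-r/2$ if $r$ is even (so $j=i+1$).
For $i=n$ it is $m-r$.

{\em Step 2: a tour of a grid.}
We build an $n$-dimensional rectangular grid and a Hamiltonian path from its
lowest corner to its highest, starting from a single point. A {\em wall} is a
pair of consecutive levels of one coordinate. At a stage $\sigma$ of direction
$j$, place three copies of the grid side by side along coordinate $j$. Give the
two new walls the label $\sigma$; copies of old walls keep their labels. Traverse
the first and third copies by the old path. Traverse the middle copy by the old
path reflected in every coordinate except $j$. These three paths join up across
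the new walls.

In each coordinate the sequence of labels is a palindrome, so reflections
preserve labels. By induction, two points at distance $\Delta\ge1$ along the path
are separated by a wall whose label satisfies $3^\sigma\ge\Delta$.

After stage $S$, attach a mirror image of the grid above its top face in
coordinate $1$, and continue along the mirror image of the path in reverse. Both
ends of the resulting path lie in the bottom face in coordinate $2$. Attach a
mirror image below that face, and join each end to its image. Call the two walls
so created {\em outer}, and all others {\em inner}. We obtain a closed tour
$(\ba_t)_{t\in\mathbb Z/L\mathbb Z}$ of the grid, with $L=4\cdot3^S$.

{\em Step 3: widths.}
Let $\Lambda=32m$. An inner wall in coordinate $j$ with label $\sigma$ is given
\[
  \text{price width }\ \Lambda^j\,3^{jm+\lceil\sigma/2\rceil},\qquad
  \text{quantity width }\ 3^{\lfloor\sigma/2\rfloor-jm}.
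\]
By Step~1, at most $4\cdot3^{jm-\lceil\sigma/2\rceil}$ walls have this label. So
the inner walls in coordinate $j$ have total quantity width at most $8m$, and
total price width at most $8m\Lambda^j3^{2jm}$. For $j\ge2$, each of them has
price width at least $\Lambda^j3^{2(j-1)m}$. This is at least twice the total
price width of the inner walls in all lower coordinates. All inner walls together
have price width at most $A_0=16m\Lambda^n3^{2nm}$. Give the outer walls in
coordinates $1$ and $2$ price widths $2A_0$ and $6A_0$ respectively, and quantity
width $1$.

Let $\pi_j(l)$ and $\xi_j(l)$ be the total price width and the total quantity
width of the walls below level $l$ in coordinate $j$. For a grid point $\ba$,
write $\bpi(\ba)=(\pi_j(a_j))_j$. Every difference $\bpi(\ba)-\bpi(\ba')$ is
lopsided. The dominant coordinate is that of the wider outer wall separating the
two points, if any does, and otherwise it is the last coordinate in which they
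differ.

The {\em area} of a wall is the product of its two widths. It is at least
$3^\sigma$ for an inner wall with label $\sigma$, and at least $L$ for an outer
wall. Write $|s-t|_L$ for distance modulo $L$. By Step~2,
\begin{equation}\label{eq:area}
  \text{the walls separating $\ba_s$ from $\ba_t$ have total area at least
  $|s-t|_L$.}
\end{equation}

{\em Step 4: the bids.}
Define $U(\ba)=\sum_jU_j(a_j)$, where $U_j$ vanishes at the lowest level and
\[
  U_j(l+1)-U_j(l)=\bigl(\pi_j(l+1)-\pi_j(l)\bigr)\,\frac{\xi_j(l)+\xi_j(l+1)}2 .
\]
Let $\bpi_t=\bpi(\ba_t)$. In a coordinate $j$ where $\ba_{t-1}$ and $\ba_t$ have
the same level $l$, set $y_{t,j}=\xi_j(l)$. In the one coordinate where they have
different levels, $l'$ and $l$ respectively, set
\[
  y_{t,j}=\frac{\xi_j(l')+\xi_j(l)}2-\frac1{4\,(\pi_j(l)-\pi_j(l'))}.
\]
This lies between $\xi_j(l')$ and $\xi_j(l)$, since every wall has area at least
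$1$. Apply Lemma~\ref{lem:build} to the pairs $(\bpi_t,\by_t)$, with $A=9A_0$ and
$B=8m+1$. We get an ascending history with
\[
  P=O\bigl(m^{n+2}3^{2nm}\bigr)=O\bigl(k^{2n/(2n-1)}\log^{n+2}k\bigr).
\]
We continue to index its rounds by their positions on the tour.

{\em Step 5: cycle lengths.}
Put $F_t(\ba)=U(\ba)-\by_t\cdot\bpi(\ba)$ and
$\tilde\ell_{st}=F_t(\ba_s)-F_t(\ba_t)$. Then
$\tilde\ell_{st}=\ell_{st}+F_s(\ba_s)-F_t(\ba_t)$, so $\tilde\ell$ and $\ell$ give
every cycle the same length. The choice of $\by_t$ makes
$\tilde\ell_{t-1,t}=-\frac14$. The full tour thus shows that $\mu\le-\frac14$.

It remains to show that $\mu_k=0$. The point $\ba_s$ can be reached from one of
$\ba_{t-1},\ba_t$ by a shortest grid path that does not cross the wall between
those two points. At each wall crossed, the interval of $\xi_j$-values spanned by
the wall lies weakly beyond $y_{t,j}$ in the direction of travel. So the crossing
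raises $F_t$ by at least half the area of the wall. By \eqref{eq:area},
\[
  \tilde\ell_{st}\ \ge\ -\tfrac14+\tfrac12\min\{|s-t|_L,\ |s-t+1|_L\}.
\]
For $s\ne t$, let $\Delta\equiv t-s\pmod L$ with $-L/2<\Delta\le L/2$. The minimum
above is $\Delta-1$ if $\Delta>0$, and $|\Delta|$ if $\Delta<0$. In both cases,
\[
  \tilde\ell_{st}\ge-\tfrac14\Delta\qquad\text{and}\qquad
  \tilde\ell_{st}\ge\tfrac12\Delta-\tfrac34 .
\]
Loops have length zero. Around any other cycle, the values $\Delta$ sum to a
multiple of $L$. If the sum is at most $0$, the first inequality shows that the
cycle has non-negative length. If the sum is at least $L$, the second inequality
shows the same, provided the cycle has at most $2L/3$ arcs. As
$2L/3\ge8k/3\ge k+1$, we conclude that $\mu_k=0$. \qed
\end{proof}

\end{document}
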